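\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{proc}{Procedure}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\dd}{\mathrm{dd}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\ETP}{\mathrm{ETP}}
\newcommand{\mFDR}{\mathrm{mFDR}}

\begin{document}

\title{A Short Proof of the Asymptotic Validity and Optimality of
Heteroscedasticity-Adjusted Ranking and Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HART procedure of Fu, Gang, James and Sun ranks hypotheses by an estimate
of their posterior null probabilities given a summary statistic and its
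variance. Their main theorem states that HART asymptotically controls the
false discovery rate (FDR) and attains the power of the oracle. We give a
short, self-contained proof. At the data points, the weighted kernel estimator
in HART equals a pilot estimator times a ratio of two local averages of the
weights. A deterministic counting argument shows that these averages enlarge
the mean error in the weights by at most a constant factor, so neither the
dependence among the weights nor their rate of convergence has to be studied.
The effects may be unbounded, and the bandwidths need only satisfy
$h_x,h_\sigma\to0$ and $mh_xh_\sigma\to\infty$. The requirement
$h_\sigma\to0$ is missing from the original list of conditions, and we show by
example that the theorem is false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Studies that screen thousands of genes, brain regions or schools seldom
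measure all units with equal precision. Unit $i$ supplies an estimate $X_i$
with its own standard deviation $\sigma_i$, and the analyst seeks as many real
effects as possible subject to a bound on the false discovery rate (FDR,
\citealp{BH95}).

The empirical Bayes solution rests on the local false discovery rate (Lfdr) of
\citet{Efron01}. \citet{SunCai07} showed that thresholding the Lfdr is optimal
among $z$-value rules, and chose the threshold by a running average.
\citet{CaiSun09} extended the approach to grouped hypotheses. \citet{Fu22}
observed that the $z$-value $X_i/\sigma_i$ discards information about the
alternative, and proposed heteroscedasticity-adjusted ranking and thresholding
(HART), which conditions on the pair $(X_i,\sigma_i)$. Their main result,
Theorem~2, states that data-driven HART asymptotically matches the oracle in
threshold, error rate and power.\footnote{All references to the statements and
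proofs of \citet{Fu22} concern the arXiv text, arXiv:1910.08107.}

The difficulty lies in the ranking statistic. HART estimates the non-null
density by a kernel estimator whose weights are computed from the same data.
The original proof, the only one we know of, bounds the integrated squared
error by passing through two infeasible estimators. It uses three lemmas on
the moments and covariances of random ratios, a truncation of the Gaussian
tails, a series expansion of a density ratio and a leave-one-out comparison.
It then appeals to outside results to pass from densities to Lfdr statistics,
and from the marginal FDR to the FDR.

This article replaces those steps by one identity and one counting lemma. The
identity is a sample version of Bayes' formula,
\[
f_{1,\sigma}(x)=f_\sigma(x)\,
\frac{\PP(\mbox{non-null}\mid x,\sigma)}{\PP(\mbox{non-null}\mid\sigma)},
\]
where $f_{1,\sigma}$ and $f_\sigma$ are the non-null and mixture densities. In
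the sample version, each probability becomes a stochastic matrix applied to
the vector of weights. The lemma says that both matrices have bounded column
sums for every data set. Hence weights that are accurate on average produce
Lfdr statistics that are accurate on average, and this is all that the
thresholding step needs.

The tools have a long history. Bounded column sums are an in-sample form of
the stability condition of \citet{Stone77}. The counting lemma adapts the
covering arguments for kernel regression of \citet{DW80}, \citet{SS80} and
\citet{DK89}. The oracle calculation is the Neyman--Pearson argument used by
\citet{SunCai07} and \citet{Fu22}. That average accuracy of Lfdr estimates
suffices for asymptotic FDR control appears in \citet[Theorem~1]{Cao22}, and
we locate the threshold by the usual sign argument for the root of an
estimating equation \citep[Chapter~5]{vdV98}. Our contribution is to reduce
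the analysis of the HART estimator to these elementary arguments. Each is
proved below in the form in which it is used.

Besides brevity, the proof has three benefits. First, it treats the twice
reweighted statistic that HART uses, and any fixed number of reweightings, by
a single induction. Second, it removes the bound on the effects and relaxes
the rate conditions on the bandwidths. Third, it exposes an omission in the
original statement: the bandwidth for $\sigma$ has to be assumed to vanish.

Section~\ref{sec:form} sets up the model and an example concerning that
bandwidth. Section~\ref{sec:hart} recalls HART and states the results, and
Section~\ref{sec:disc} discusses related work and open questions. The Appendix
contains the proofs. The main theorem is proved in Sections~\ref{app:thm2},
\ref{app:prop} and \ref{app:lem}.

\section{Problem Formulation and the Issue of Smoothing}\label{sec:form}

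We fix notation and then show what can go wrong when units with different
variances are pooled.

\subsection{Problem formulation}

Let $(X_i,\mu_i,\sigma_i)$, $1\le i\le m$, be independent and identically
distributed, with
\begin{equation}\label{model}
X_i\mid\mu_i,\sigma_i\sim N(\mu_i,\sigma_i^2),\qquad
\mu_i\sim(1-\pi)\delta_0+\pi g_\mu,\qquad \sigma_i^2\sim g_\sigma .
\end{equation}
Here $\mu_i$ and $\sigma_i$ are independent, $0<\pi<1$, and $g_\mu$ and
$g_\sigma$ are probability distributions on $\mathbb R\setminus\{0\}$ and
$(0,\infty)$. Neither needs a density. We observe $Y_i=(X_i,\sigma_i)$ and
test $H_{0,i}:\mu_i=0$. Put $\theta_i=\I(\mu_i\ne0)$. For a rule
$\bm\delta\in\{0,1\}^m$ based on the observations, with $\delta_i=1$ denoting
rejection, the FDR, marginal FDR and expected number of true positives are
\[
\mathrm{FDR}_{\bm\delta}
=\E\frac{\sum_i(1-\theta_i)\delta_i}{\max(\sum_i\delta_i,1)},\qquad
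\mFDR_{\bm\delta}=\frac{\E\sum_i(1-\theta_i)\delta_i}{\E\sum_i\delta_i},\qquad
\ETP_{\bm\delta}=\E\sum_i\theta_i\delta_i ,
\]
with $0/0=0$. The nominal level is $\alpha\in(0,1)$.

Write $\phi_s$ for the $N(0,s^2)$ density. The non-null and mixture densities
of $X_i$ given $\sigma_i=\sigma$ are
\[
f_{1,\sigma}(x)=\int\phi_\sigma(x-\mu)\,g_\mu(d\mu),\qquad
f_\sigma(x)=(1-\pi)\phi_\sigma(x)+\pi f_{1,\sigma}(x).
\]
Both are positive and, by dominated convergence, continuous in $(x,\sigma)$.
The posterior null and non-null probabilities are
\begin{equation}\label{T}
T_i=\frac{(1-\pi)\phi_{\sigma_i}(X_i)}{f_{\sigma_i}(X_i)},\qquad
q_i=1-T_i=\frac{\pi f_{1,\sigma_i}(X_i)}{f_{\sigma_i}(X_i)} .
\end{equation}
We write $T$ for a generic copy of $T_i$. Then $0<T<1$ and $\E T=1-\pi$.

\subsection{Pooling across variances: an illustrative example}\label{sec:ex}

Let $\pi=1/2$, let every nonzero effect equal $1$, and let $\sigma_i$ be $1$
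or $2$ with equal probability. Then
$T_i=[1+\exp\{(X_i-1/2)/\sigma_i^2\}]^{-1}$. With $\tau=(1+e^{1/8})^{-1}$, the
rule $\I(T_i<\tau)$ rejects when $X_i>5/8$ if $\sigma_i=1$, and when $X_i>1$
if $\sigma_i=2$. On the interval $(5/8,1)$ it therefore rejects the precise
units and retains the noisy ones.

Suppose that one non-null density is used for both groups. Since
$\phi_1>\phi_2$ on $(5/8,1)$, a noisy unit now looks more significant than a
precise unit with the same $X_i$, whatever that density is. The correct order
is reversed. Section~\ref{app:ex} turns this observation into a counterexample
for HART with a fixed bandwidth in $\sigma$.

\section{HART and Its Asymptotic Theory}\label{sec:hart}

Sections~\ref{sec:or} and \ref{sec:dd} recall the oracle and data-driven rules
of \citet{Fu22}. Section~\ref{sec:theory} states the main theorem.

\subsection{The oracle rule}\label{sec:or}

The rule that rejects when $T_i<t$ has mFDR $Q(t)=\E(T\mid T<t)$. The oracle
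rule is
\[
\delta_i^{\full}=\I(T_i<t^*),\qquad t^*=\sup\{t\in(0,1]:Q(t)\le\alpha\}.
\]
The case of interest is $\alpha<Q(1)=1-\pi$, a restriction that \citet{Fu22}
make when constructing $t^*$ in the proof of their Theorem~1. Otherwise
$t^*=1$ and the oracle rejects everything. We include their oracle theorem for
completeness.

\begin{theorem}\label{thm:or}
Let $\alpha<1-\pi$. Then $\bm\delta^{\full}$ has mFDR equal to $\alpha$, and
$\ETP_{\bm\delta}\le\ETP_{\bm\delta^{\full}}$ for every rule with
$\mFDR_{\bm\delta}\le\alpha$.
\end{theorem}

\subsection{The data-driven procedure and a factorization}\label{sec:dd}

Let $\hat\pi\in[0,1]$ estimate $\pi$, and let $h_x,h_\sigma>0$ be nonrandom
bandwidths depending on $m$. Define
\[
W_{ij}=\frac{\phi_{h_\sigma}(\sigma_i-\sigma_j)}
{\sum_k\phi_{h_\sigma}(\sigma_i-\sigma_k)},\qquad
K_{ij}=\phi_{h_x\sigma_j}(X_i-X_j),\qquad
\hat f_i^*=\sum_jW_{ij}K_{ij}.
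\]
Thus $\hat f_i^*$ is a pilot estimate of $f_{\sigma_i}(X_i)$. Given weights
$w\in[0,1]^m$, not all zero, the non-null density is estimated by
\begin{equation}\label{f1hat}
\hat f_{1,\sigma}(x;w)=
\frac{\sum_jw_j\,\phi_{h_\sigma}(\sigma-\sigma_j)\,\phi_{h_x\sigma_j}(x-X_j)}
{\sum_jw_j\,\phi_{h_\sigma}(\sigma-\sigma_j)} .
\end{equation}
HART starts from
$\hat T_i^{(0)}=\min\{(1-\hat\pi)\phi_{\sigma_i}(X_i)/\hat f_i^*,\,1\}$ and
updates by
\begin{equation}\label{update}
\hat T_i^{(\ell+1)}=\frac{(1-\hat\pi)\phi_{\sigma_i}(X_i)}
{(1-\hat\pi)\phi_{\sigma_i}(X_i)+\hat\pi\hat f_{1,\sigma_i}(X_i;w^{(\ell)})},
\qquad w_j^{(\ell)}=1-\hat T_j^{(\ell)} .
\end{equation}
If $w^{(\ell)}=0$ we set all $\hat T_i^{(\ell+1)}=1$. The ranking statistic is
$\hat T_i=\hat T_i^{(2)}$.

\begin{proc}[data-driven HART]
Sort the statistics as $\hat T_{(1)}\le\dots\le\hat T_{(m)}$. Let $k$ be the
largest $j$ for which $\hat T_{(1)},\dots,\hat T_{(j)}$ have mean at most
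$\alpha$, and put $\hat t^*=\hat T_{(k)}$. The rule $\bm\delta^{\dd}$ rejects
the hypotheses with the $k$ smallest statistics. If there is no such $j$, put
$k=0$ and $\hat t^*=0$.
\end{proc}

The treatment of ties at $\hat t^*$ plays no role below. Our analysis starts
from the matrix $V_{ij}=W_{ij}K_{ij}/\hat f_i^*$, which, like $W$, has
nonnegative entries and unit row sums. Dividing the numerator and denominator
of \eqref{f1hat} by $\sum_k\phi_{h_\sigma}(\sigma_i-\sigma_k)$ gives
\begin{equation}\label{factor}
\hat f_{1,\sigma_i}(X_i;w)=\hat f_i^*\,\frac{(Vw)_i}{(Ww)_i}.
\end{equation}
Here $(Vw)_i$ averages the weights of units close to unit $i$ in both
coordinates, and $(Ww)_i$ averages those of units close to it in $\sigma$.
None of $\hat f_i^*$, $V$ and $W$ depends on $w$.

\subsection{Theoretical properties}\label{sec:theory}

We use three conditions.
\begin{description}
\item[(A1)] $M_1\le\sigma_i\le M_2$ for constants $0<M_1\le M_2<\infty$.
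\item[(A2)] $h_x\to0$, $h_\sigma\to0$ and $mh_xh_\sigma\to\infty$.
\item[(A3)] $\hat\pi\pto\pi$.
\end{description}

\begin{remark}\label{rem:cond}
\citet{Fu22} assume four conditions, (C1)--(C4). Their (C1) is (A1) together
with bounded support of $g_\mu$. Their (C2) concerns regularity of the kernel
and of $f_\sigma$, and is automatic in this Gaussian setting. Their (C4) is
(A3). Their (C3) requires, for some $\delta>0$,
\[
h_x\log m\to0,\qquad mh_xh_\sigma^2\to\infty,\qquad
m^{1-\delta}h_\sigma h_x^2\to\infty,\qquad
m^{-\delta/2}h_\sigma^2h_x^{-1}\to0 .
\]
The standard bandwidths that they recommend satisfy $h_\sigma\to0$, and then
the first two limits already imply (A2). Read literally, however, (C3) allows
a constant $h_\sigma$, and Section~\ref{app:ex} shows that the theorem can
then fail. With this correction, (C1)--(C4) imply (A1)--(A3).
\end{remark}

The first result concerns the ranking and the second concerns the decisions.

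\begin{proposition}\label{prop}
Under (A1)--(A3), $m^{-1}\sum_i\E|\hat T_i^{(\ell)}-T_i|\to0$ for every fixed
$\ell\ge0$.
\end{proposition}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). If $\alpha<1-\pi$, then
\[
\hat t^*\pto t^*,\qquad \mathrm{FDR}_{\bm\delta^{\dd}}\to\alpha,\qquad
\mFDR_{\bm\delta^{\dd}}\to\alpha,\qquad
\ETP_{\bm\delta^{\dd}}/\ETP_{\bm\delta^{\full}}\to1 .
\]
If $\alpha\ge1-\pi$, both error rates tend to $1-\pi\le\alpha$ and the ETP
ratio still tends to $1$. In both cases
$m^{-1}\sum_i\PP(\delta_i^{\dd}\ne\delta_i^{\full})\to0$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Kernel estimation with estimated weights}

Posterior probabilities were used as kernel weights by \citet{Robin07}. In
models without a covariate, \citet{NM14} and \citet{Chagny22} bound the
pointwise risk of such estimators. They obtain rates, whereas our aim is only
the consistency needed for testing. \citet{GB25} use the same pilot estimator
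as HART, but feed it into a deconvolution step for composite nulls, so their
theory concerns a different procedure.

The saving in our proof comes from the choice of loss. In the integrated
squared error bound of \citet{Fu22}, the error in the weights is multiplied by
$h_x^{-1}$, which has to be offset by a rate for the weights. In mean absolute
error over the data points, $V$ and $W$ cost only a constant. The integrated
squared error statement in their Proposition~1 is neither used nor reproved
here.

\subsection{Open issues}

The induction covers a fixed number of reweightings and says nothing about
iterating \eqref{update} to convergence. Like the original theorem, ours takes
the $\sigma_i$ as known and $\pi$ as fixed. When $\pi\to0$ the oracle rejects
a vanishing fraction of the hypotheses, and agreement on all but $o(m)$
decisions would no longer be enough.

\begin{thebibliography}{99}

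\bibitem[Benjamini and Hochberg(1995)]{BH95}
Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a
practical and powerful approach to multiple testing.
\emph{J. Roy. Statist. Soc. B} 57, 289--300.

\bibitem[Cai and Sun(2009)]{CaiSun09}
Cai, T. T. and Sun, W. (2009). Simultaneous testing of grouped hypotheses:
finding needles in multiple haystacks.
\emph{J. Amer. Statist. Assoc.} 104, 1467--1481.

\bibitem[Cao et~al.(2022)]{Cao22}
Cao, H., Chen, J. and Zhang, X. (2022). Optimal false discovery rate control
for large scale multiple testing with auxiliary information.
\emph{Ann. Statist.} 50, 807--857.

\bibitem[Chagny et~al.(2022)]{Chagny22}
Chagny, G., Channarond, A., Hoang, V. H. and Roche, A. (2022). Adaptive
nonparametric estimation of a component density in a two-class mixture model.
\emph{J. Statist. Plann. Inference} 216, 51--69.

\bibitem[Devroye and Krzy\.zak(1989)]{DK89}
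Devroye, L. and Krzy\.zak, A. (1989). An equivalence theorem for $L_1$
convergence of the kernel regression estimate.
\emph{J. Statist. Plann. Inference} 23, 71--82.

\bibitem[Devroye and Wagner(1980)]{DW80}
Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in
nonparametric discrimination and regression function estimation.
\emph{Ann. Statist.} 8, 231--239.

\bibitem[Efron et~al.(2001)]{Efron01}
Efron, B., Tibshirani, R., Storey, J. D. and Tusher, V. (2001). Empirical
Bayes analysis of a microarray experiment.
\emph{J. Amer. Statist. Assoc.} 96, 1151--1160.

\bibitem[Fu et~al.(2022)]{Fu22}
Fu, L., Gang, B., James, G. M. and Sun, W. (2022).
Heteroscedasticity-adjusted ranking and thresholding for large-scale multiple
testing. \emph{J. Amer. Statist. Assoc.} 117, 1028--1040. arXiv:1910.08107.

\bibitem[Gang and Banerjee(2025)]{GB25}
Gang, B. and Banerjee, T. (2025). Large-scale multiple testing of composite
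null hypotheses under heteroskedasticity. \emph{Biometrika} 112, asaf007.

\bibitem[Nguyen and Matias(2014)]{NM14}
Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density
of the alternative hypothesis in a multiple testing setup. Application to
local false discovery rate estimation.
\emph{ESAIM Probab. Stat.} 18, 584--612.

\bibitem[Robin et~al.(2007)]{Robin07}
Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric
approach for mixture models: application to local false discovery rate
estimation. \emph{Comput. Statist. Data Anal.} 51, 5483--5493.

\bibitem[Spiegelman and Sacks(1980)]{SS80}
Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in
nonparametric regression. \emph{Ann. Statist.} 8, 240--246.

\bibitem[Stone(1977)]{Stone77}
Stone, C. J. (1977). Consistent nonparametric regression.
\emph{Ann. Statist.} 5, 595--620.

\bibitem[Sun and Cai(2007)]{SunCai07}
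Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for
false discovery rate control. \emph{J. Amer. Statist. Assoc.} 102, 901--912.

\bibitem[van~der Vaart(1998)]{vdV98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\end{thebibliography}

\newpage
\appendix
\begin{center}\LARGE Appendix\end{center}

Throughout, $I$ is uniform on $\{1,\dots,m\}$ and independent of everything
else, so that $\E\xi_I=m^{-1}\sum_i\E\xi_i$. The laws of $Y_I$ and $T_I$ do
not depend on $m$. The letter $C$ denotes constants depending only on $M_1$
and $M_2$.

\section{Calculations for the Illustrative Example}\label{app:ex}

This section justifies the correction in Remark~\ref{rem:cond} and is not used
in any other proof. It relies only on Lemma~\ref{lem:T} and identity
\eqref{NP} below.

In the model of Section~\ref{sec:ex}, take $\hat\pi=1/2$, $h_x=m^{-1/10}$ and
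$h_\sigma=10$. Then (C1)--(C4) hold with $\delta=1/2$. Let
$\alpha=\E(T\mid T<\tau)$, so that $t^*=\tau<1/2$ by Lemma~\ref{lem:T}.
Suppose that $\hat t^*\pto t^*$, that
$\mFDR_{\bm\delta^{\dd}}\le\alpha+o(1)$, and that the ETP ratio tends to $1$.
Then \eqref{NP} gives
$\E\{|T_I-t^*|\,|\delta_I^{\dd}-\delta_I^{\full}|\}\to0$. Since
$\PP(T=t^*)=0$, it follows that
\begin{equation}\label{exagree}
\PP(\delta_I^{\dd}\ne\delta_I^{\full})\to0 .
\end{equation}

Cut $(5/8,1)$ into $\lceil\sqrt m\rceil$ equal cells. The number of units with
a given $\sigma_i$ and with $X_i$ in a given cell is binomial with mean at
least $2c\sqrt m$, for some $c>0$. By the Chernoff and union bounds, all these
counts exceed $c\sqrt m$ with probability tending to one. Hence, with
probability tending to one, $\hat t^*\le1/2$ and there are at least $cm$
disjoint pairs $(i,j)$ with $\sigma_i=1$, $\sigma_j=2$ and $X_i,X_j$ in the
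same cell. In each pair the oracle rejects $i$ and retains $j$.

On this event, suppose that HART rejects $i$. Then $w^{(1)}\ne0$, and with
$\hat L_\sigma=\hat f_{1,\sigma}(\cdot\,;w^{(1)})/\phi_\sigma$ we have
$\hat T_i=\{1+\hat L_1(X_i)\}^{-1}\le1/2$, so $\hat L_1(X_i)\ge1$. For
$\sigma,\sigma'\in\{1,2\}$, the values $\phi_{10}(\sigma-\sigma')$ differ by a
factor of at most $e^{1/200}$. Thus
$\hat f_{1,2}\ge e^{-1/100}\hat f_{1,1}$, and on $[0,1]$
\[
\hat L_2(x)\ge e^{-1/100}\cdot2e^{-3x^2/8}\,\hat L_1(x)\ge1.3\,\hat L_1(x).
\]
Also $|\hat L_1'|\le Ch_x^{-2}=Cm^{1/5}$ on $[0,1]$, because $\hat f_{1,1}$ is
a mixture of normal densities with standard deviations at least $h_x$. As
$|X_i-X_j|\le m^{-1/2}$, for large $m$ we obtain
\[
\hat L_2(X_j)\ge1.3\{\hat L_1(X_i)-Cm^{-3/10}\}>\hat L_1(X_i).
\]
So $\hat T_j<\hat T_i$, and HART rejects $j$ as well. The two rules therefore
disagree at least once in every pair, which contradicts \eqref{exagree}.

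\section{Proofs of Theorems}\label{app:thm}

Let $F(t)=\PP(T\le t)$ and $H(t)=\E\{(T-\alpha)\I(T\le t)\}$. The next lemma
is proved in Section~\ref{app:lem}.

\begin{lemma}\label{lem:T}
The function $F$ is continuous, and $F(t)>0$ for $t>0$. If $\alpha<1-\pi$,
then $\alpha<t^*<1$, $H(t)$ has the sign of $t-t^*$ for $t\in(0,1]$, and $F$
is strictly increasing on $[0,t^*]$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:or}}

Since $H(t^*)=0$, the oracle has mFDR $\alpha$. Multiply the identity
\[
(1-\alpha)(t^*-T_i)=(t^*-\alpha)(1-T_i)-(1-t^*)(T_i-\alpha)
\]
by $\delta_i^{\full}-\delta_i$, sum over $i$ and take expectations. Using
$\E(1-\theta_i\mid Y_1,\dots,Y_m)=T_i$, we get
\begin{multline}\label{NP}
(1-\alpha)\,\E\sum_i|T_i-t^*|\,|\delta_i^{\full}-\delta_i|\\
=(t^*-\alpha)(\ETP_{\bm\delta^{\full}}-\ETP_{\bm\delta})
+(1-t^*)(\mFDR_{\bm\delta}-\alpha)\,\E\sum_i\delta_i .
\end{multline}
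The left side is nonnegative and $\alpha<t^*<1$, which gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm2}

Let $t_m$ be random variables converging in probability to a constant $t$. By
Proposition~\ref{prop}, for every $\epsilon>0$,
\[
\PP\bigl(|T_I-t|\le|\hat T_I-T_I|+|t_m-t|\bigr)
\le\PP(|T-t|\le\epsilon)+o(1).
\]
Since $F$ is continuous, it follows that
\begin{equation}\label{sign}
\PP(\hat T_I-t_m\mbox{ and }T_I-t\mbox{ are nonzero and have the same sign})
\to1 .
\end{equation}

\noindent\textbf{Part (a): the decisions.} Put
\[
\hat F(t)=\frac1m\sum_i\I(\hat T_i\le t),\qquad
\hat H(t)=\frac1m\sum_i(\hat T_i-\alpha)\I(\hat T_i\le t).
\]
By Proposition~\ref{prop} and \eqref{sign} with $t_m=t$, replacing $\hat T_i$
by $T_i$ changes these averages by $o(1)$ in mean absolute value. The law of
large numbers then gives $\hat F(t)\pto F(t)$ and $\hat H(t)\pto H(t)$ for
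each fixed $t$. Running means of the sorted statistics are nondecreasing, so
\begin{equation}\label{bracket}
\hat H(t)<0\ \Longrightarrow\ k\ge m\hat F(t),\qquad
\hat H(t)>0\ \Longrightarrow\ k<m\hat F(t).
\end{equation}

Let $\alpha<1-\pi$, and fix $0<a<b<t^*<c<1$. By Lemma~\ref{lem:T}, with
probability tending to one, $\hat F(a)<\hat F(b)$ and
$\hat H(b)<0<\hat H(c)$. Then \eqref{bracket} gives
$m\hat F(a)<k<m\hat F(c)$, and so $a<\hat t^*\le c$. Thus $\hat t^*\pto t^*$.
Now \eqref{sign} with $t_m=\hat t^*$ yields
\begin{equation}\label{agree}
\PP(\delta_I^{\dd}\ne\delta_I^{\full})\to0 .
\end{equation}

If $\alpha\ge1-\pi$, every $t$ with $0<F(t)<1$ satisfies
$\E(T\mid T\le t)<\E T\le\alpha$, so $H(t)<0$. Taking $F(t)$ close to $1$ in
\eqref{bracket} shows that $k/m\pto1$. The oracle rejects everything, so
\eqref{agree} holds again.

\medskip
\noindent\textbf{Part (b): error rates and power.} Let $r=F(t^*)>0$ and
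$\beta=Q(t^*)=\min(\alpha,1-\pi)$. The limits
\[
\frac1m\sum_i\delta_i\pto r,\qquad
\frac1m\sum_i(1-\theta_i)\delta_i\pto\beta r
\]
hold for $\bm\delta^{\full}$ by the law of large numbers, and hence for
$\bm\delta^{\dd}$ by \eqref{agree}. So the false discovery proportion of
either rule tends to $\beta$ in probability. By bounded convergence, both
rules have $\mathrm{FDR}\to\beta$, $\mFDR\to\beta$ and
$\ETP/m\to(1-\beta)r>0$. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

We may assume $h_x,h_\sigma\le1$. Let $\|\cdot\|$ be the maximum norm. The
following deterministic lemma is proved in Section~\ref{app:lem}.

\begin{lemma}\label{lem:cover}
Assume (A1) and $h_\sigma\le1$. Take either $S=W$ and $z_i=\sigma_i/h_\sigma$,
or $S=V$ and $z_i=(X_i/h_x,\sigma_i/h_\sigma)$. For every data set and every
$j$,
\[
\sum_iS_{ij}\,(1+\|z_i-z_j\|)\le C .
\]
Moreover, $\sum_iW_{ii}\le C/h_\sigma$.
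\end{lemma}

We also use the bound $\sum_jW_{ij}^2\le\max_jW_{ij}=W_{ii}$.

\subsection{Step (a): the pilot estimator}

For $s\ge M_1$, both $\phi_s$ and $\partial\phi_s/\partial s$ are bounded in
absolute value by $C$. Hence $f_s(x)=\E\phi_s(x-\mu_1)$ is bounded by $C$ and
is $C$-Lipschitz in $s\ge M_1$.

Condition on $X_i$ and $\bm\sigma=(\sigma_1,\dots,\sigma_m)$. The variables
$K_{ij}$, $j\ne i$, are then independent, with means $f_{s_j}(X_i)$, where
$s_j=\sigma_j(1+h_x^2)^{1/2}$. Since $0\le K_{ij}\le C/h_x$ and the means are
bounded, the variances are at most $C/h_x$. Separating the term $j=i$, the
random fluctuation and the bias gives
\[
\E\bigl\{|\hat f_i^*-f_{\sigma_i}(X_i)|\bigm|X_i,\bm\sigma\bigr\}
\le C\Bigl\{\frac{W_{ii}}{h_x}+\Bigl(\frac{W_{ii}}{h_x}\Bigr)^{1/2}
+h_x^2+\sum_jW_{ij}|\sigma_i-\sigma_j|\Bigr\}.
\]
Average over $i$. By Lemma~\ref{lem:cover}, Jensen's inequality and (A2),
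\begin{equation}\label{pilot}
\E|\hat f_I^*-f_{\sigma_I}(X_I)|
\le C\bigl\{(mh_xh_\sigma)^{-1}+(mh_xh_\sigma)^{-1/2}+h_x^2+h_\sigma\bigr\}
\to0 .
\end{equation}

\subsection{Step (b): the two averages}

Let $w\in[0,1]^m$ depend on the data in any way. We claim that
\begin{equation}\label{avg}
\E|w_I-q_I|\to0\quad\Longrightarrow\quad
\E|(Ww)_I-\pi|\to0\ \mbox{ and }\ \E|(Vw)_I-q_I|\to0 .
\end{equation}
For $S=W$ or $V$, the column sums are bounded by Lemma~\ref{lem:cover}, so
\[
\sum_i|(Sw)_i-(Sq)_i|\le\sum_j|w_j-q_j|\sum_iS_{ij}\le C\sum_j|w_j-q_j| .
\]
It therefore suffices to prove \eqref{avg} for $w=q$.

Given $\bm\sigma$, the matrix $W$ is fixed, and the $q_j$ are independent, lie
in $[0,1]$ and have mean $\pi$. Hence
$\E\{(Wq)_I-\pi\}^2\le\E W_{II}\le C/(mh_\sigma)\to0$.

Given $I$ and the data, draw an index $J$ with probabilities
$V_{I1},\dots,V_{Im}$. By Lemma~\ref{lem:cover},
$\E\|Y_J-Y_I\|\le C\max(h_x,h_\sigma)\to0$. Since $Y_I$ has a fixed law and
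$q_i$ is a fixed bounded continuous function of $Y_i$, we get
$\E|(Vq)_I-q_I|\le\E|q_J-q_I|\to0$. This proves \eqref{avg}.

\subsection{Step (c): induction}

The statistics lie in $[0,1]$, so it is enough to show
$\hat T_I^{(\ell)}-T_I\pto0$. We use the continuous mapping theorem, which
applies because $Y_I$ has a fixed law and the limiting denominators
$f_{\sigma_I}(X_I)$ and $\pi$ are positive.

The case $\ell=0$ follows from \eqref{pilot} and (A3). Suppose that the claim
holds for $\ell$. Then \eqref{avg} applies to $w^{(\ell)}$, and in particular
$\PP(w^{(\ell)}=0)\to0$. By \eqref{factor}, \eqref{pilot}, \eqref{avg} and
\eqref{T},
\[
\hat f_{1,\sigma_I}(X_I;w^{(\ell)})
=f_{\sigma_I}(X_I)\,\frac{q_I}{\pi}+o_P(1)=f_{1,\sigma_I}(X_I)+o_P(1).
\]
Substituting this and (A3) in \eqref{update} gives the claim for $\ell+1$.
\qed

\begin{remark}
The leave-one-out implementation, which drops $j=i$ from the kernel sums, is
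covered too. It multiplies the pilot estimate by $(1-V_{ii})/(1-W_{ii})$, and
subtracts $V_{ii}w_i$ and $W_{ii}w_i$ from the two averages in \eqref{factor}.
These changes are negligible, since $\E W_{II}/h_x\to0$ and
$V_{II}\le CW_{II}/(h_x\hat f_I^*)\pto0$.
\end{remark}

\section{Proofs of Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:T}}

For fixed $\sigma$, the likelihood ratio
\[
\frac{f_{1,\sigma}(x)}{\phi_\sigma(x)}
=\int\exp\Bigl(\frac{\mu x-\mu^2/2}{\sigma^2}\Bigr)g_\mu(d\mu)
\]
is finite and strictly convex on $\mathbb R$, and hence unbounded. So, as a
function of $x$, the statistic $T$ is continuous, takes each value at most
twice and has infimum $0$. Since $X_i$ has a positive density given
$\sigma_i$, the law of $T$ has no atoms. For the same reason, the intermediate
value theorem, applied for each $\sigma$, gives
\begin{equation}\label{nogap}
0\le a<b,\quad\PP(T>a)>0\quad\Longrightarrow\quad\PP(a<T<b)>0 .
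\end{equation}
Taking $a=0$ shows that $F(t)>0$ for $t>0$.

Let $\alpha<1-\pi$. The function $H$ is continuous, negative on $(0,\alpha]$
and nondecreasing on $[\alpha,1]$, with $H(1)=1-\pi-\alpha>0$. Let $t_0$ be
its first zero in $(\alpha,1)$. Then $\PP(T>t_0)>0$, because $H(1)\ne H(t_0)$.
By \eqref{nogap}, $H>0$ on $(t_0,1]$ and $F$ is strictly increasing on
$[0,t_0]$. Finally $Q(t)-\alpha=H(t)/F(t)$, so $t_0=t^*$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

In both cases $S_{ij}=a_{ij}/\sum_ka_{ik}$, where
\[
a_{ij}=\phi_1\Bigl(\frac{\sigma_i-\sigma_j}{h_\sigma}\Bigr)\ \mbox{ for }W,
\qquad
a_{ij}=\phi_1\Bigl(\frac{\sigma_i-\sigma_j}{h_\sigma}\Bigr)
\phi_{\sigma_j}\Bigl(\frac{X_i-X_j}{h_x}\Bigr)\ \mbox{ for }V .
\]
By (A1), $a_{ij}\le Ce^{-\|z_i-z_j\|}$ always, and $a_{ij}\ge1/C$ when
$\|z_i-z_j\|\le1$.

Partition the line or the plane into the unit cells of the integer grid, and
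let $n_B$ be the number of indices $i$ with $z_i$ in cell $B$. If $z_i\in B$,
then $\sum_ka_{ik}\ge n_B/C$, and so
\begin{equation}\label{cell}
S_{ij}\le Ce^{-\|z_i-z_j\|}/n_B .
\end{equation}
Summing over the $n_B$ indices in each occupied cell, and then over cells,
gives
\[
\sum_iS_{ij}(1+\|z_i-z_j\|)
\le C\sum_B\sup_{z\in B}\,(1+\|z-z_j\|)e^{-\|z-z_j\|}
\le C\sum_{n\ge0}(1+n)^2e^{-n},
\]
because at most $C(1+n)$ cells lie at a distance in $[n,n+1)$ from $z_j$. The
last series converges. For $S=W$, \eqref{cell} with $j=i$ shows that each
occupied cell contributes at most $C$ to $\sum_iW_{ii}$, and at most
$2+(M_2-M_1)/h_\sigma$ cells are occupied. \qed

\end{document}
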